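# Maximum Likelihood under a Molecular Clock: Uniqueness Ends at Five Taxa

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The likelihood of a fixed phylogenetic tree is usually maximized by local search, so it matters whether a local answer must be the global one. For two state symmetric characters under a molecular clock (MC), Chor, Khetan and Snir (2003) showed that the likelihood equations of a four taxa tree have a unique meaningful solution.

In this work we determine how far this uniqueness extends among all rooted binary trees. Suppose that every split pattern occurs in the data. On at most *five* taxa, the likelihood has at most one critical point with positive finite edge lengths, and such a point is the global maximum. Every tree on six or more taxa has a saddle point for some data. When edges of length zero or infinity are admitted, the local maximum is unique for all such data *if and only if* the tree has at most four taxa, or has five taxa and a leaf adjacent to the root. We also exhibit six taxa alignments of arbitrarily low divergence with two local maxima, both having positive finite edge lengths.

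The proofs bound the Hessian at an unknown stationary point. They neither solve the likelihood equations nor use computer algebra.

**Keywords:** Maximum likelihood, phylogenetic trees, molecular clock, 2-state model, local maxima, constrained optimization

## 1. INTRODUCTION

Maximum likelihood (ML) reconstruction [12] fits edge lengths to each candidate topology, normally by hill climbing. Without a molecular clock this step can be ambiguous, since four taxa already admit several ML points [17, 3]. Even the dependence on a single edge can be multimodal in more general substitution models [11].

Under MC, small trees behave better. Yang [19] solved the two state model on three taxa, and Chor, Hendy and Penny [4] generalized his solution. Chor, Khetan and Snir [6] treated the two rooted topologies on four taxa. They found a closed form for the *fork*, an equation of degree 9 for the *comb*, and a unique ML point for each. Journal versions appear in [8, 7], and the algebraic degrees are confirmed in [15]. The system solved in [6] leaves out the inequalities that keep edge lengths nonnegative.

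Later work went in other directions. Jukes–Cantor triplets under MC were solved in [5], and Alonso and Álvarez [2] proved uniqueness for them when the data satisfy certain inequalities. Hill, Roch and Rodriguez [14] solved the unrooted two state triplet for generic data, including its boundary cases. Coons and Sullivant [10] described the algebraic structure of the two state MC model on any number of taxa. Without a clock, there are results on concavity near the generating parameters [9] and on the complexity of fitting a fixed tree [13]. We know of no earlier theorem that gives uniqueness under MC beyond four taxa for arbitrary positive data, or that locates the first failure.

In this work we keep the model of [6], allow any number of taxa, and impose the inequalities. As in the comb theorem of [6], our uniqueness statements assume that every split is observed. Five taxa have three rooted topologies:

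- the *comb* ((((12)3)4)5),
- the *tailed fork* (((12)(34))5),
- the *(3,2)-tree* (((12)3)(45)).

The table shows which properties hold for all positive data (Theorem 1).

| Topology | Every interior critical point is the unique ML point | There is only one local maximum, boundary included |
|---|---|---|
| at most four taxa | yes | yes |
| five taxa comb, tailed fork | yes | yes |
| (3,2)-tree | yes | no |
| any tree on six or more taxa | no | no |

The non-global maxima that we construct for the last column lie on the boundary. For trees with at least three taxa on each side of the root, we also construct two interior local maxima.

Our positive results rest on a known principle: if every stationary point is a strict local maximum, there is only one. It is due in statistics to Mäkeläinen, Schmidt and Styan [16], and a version of it is used in [2]. The work lies in verifying its hypothesis for all data and on all faces of the parameter space. For the negative results we fix a point and vary the data that make it critical, as in the study of logarithmic Voronoi cells [1]. We expand around the uniform distribution, as is done in [13], and we use the short edge limit that links ML to parsimony [18].

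Section 2 sets up the model. Section 3 states the main theorem and develops the general tools. Sections 4, 5 and 6 treat the three topologies on five taxa, and Section 7 treats larger trees. Section 8 lists open questions. Two technical proofs are in the appendix.

## 2. DEFINITIONS, NOTATIONS, AND PATTERN PROBABILITIES

### 2.1 Definitions and Notations

Let $T$ be a rooted binary tree with $n\ge2$ leaves. A character takes the values $\pm1$. It is uniform at the root, and changes along an edge of length $l$ with probability $(1-e^{-2l})/2$. Under MC every internal vertex $v$ has a height $h_v$, and the leaves have height zero.

We use the parameters $x_v=e^{-4h_v}$. Thus $x_v$ is the correlation of any two leaves whose last common ancestor is $v$. Put $c_v=x_v-x_{\mathrm{parent}(v)}$ and $c_{\mathrm{root}}=x_{\mathrm{root}}$. The parameter space is the convex set
$$\Theta=\{\mathbf x:\ c_v\ge0\text{ and }x_v<1\text{ for all }v\}.$$
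Its interior consists of the trees whose edge lengths are all positive and finite.

Each pattern $\sigma\in\{\pm1\}^n$ has a probability $P_\sigma(\mathbf x)$, which is positive on $\Theta$. The *data* are real weights $u_\sigma\ge0$, and the log likelihood is
$$\ell(\mathbf x)=\sum_\sigma u_\sigma\log P_\sigma(\mathbf x).$$
The data are *positive* if all $u_\sigma>0$. Since $P_\sigma=P_{-\sigma}$, this covers every alignment in which all splits occur. For positive data, $\ell\to-\infty$ when some $x_v\to1$. So nothing is lost by excluding $x_v=1$, and the sets $\{\ell\ge c\}\cap\Theta$ are compact.

### 2.2 Pattern Probabilities

Set $(E_i,O_i)=(1,\sigma_i)$ at a leaf $i$. For a vertex $v$ with children $a,b$, set
$$E_v=E_aE_b+x_vO_aO_b,\qquad O_v=E_aO_b+O_aE_b. \tag{1}$$
By induction, the $k$ leaves below $v$ have conditional probability $2^{-k}(E_v\pm\sqrt{x_v}\,O_v)$ given the state $\pm1$ at $v$. Hence $P_\sigma=2^{-n}E_{\mathrm{root}}$. In particular, on the hyperplane $x_{\mathrm{root}}=0$ the function $\ell$ is the sum of the log likelihoods of the two root subtrees, taken with their marginal data.

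A *cherry* is a pair of sister leaves. If its parameter is $x$, put $p=(1+x)/2$. Then $(E,O)=2(p,\pm1)$ when its leaves agree, and $(E,O)=2(1-p,0)$ when they differ.

Suppose that $T$ arises from $T'$ by replacing a leaf with a cherry. By (1), the pattern probabilities of $T$ are
$$P'_\sigma-(1-p)M_\sigma\ \text{ if the cherry agrees},\qquad (1-p)M_\sigma\ \text{ if it does not}. \tag{2}$$
Here $P'_\sigma$ is the probability on $T'$, and $M_\sigma>0$ is its average over the two states of the replaced leaf.

## 3. MAXIMUM LIKELIHOOD ON CLOCK TREES

### 3.1 The Constrained Problem

A point is *critical* if $\nabla\ell=0$ there. A point $\mathbf x$ of a convex set is *stationary* if $\nabla\ell(\mathbf x)\cdot(\mathbf y-\mathbf x)\le0$ for every $\mathbf y$ in the set. Every local maximum is stationary.

**THEOREM 1.** *Let $T$ be a rooted binary tree with $n\ge2$ leaves.*

*(a) If $n\le5$ and the data are positive, then $\ell$ has at most one critical point in the interior of $\Theta$, and such a point is the only global maximum on $\Theta$. If $n\ge6$, there are positive integer data for which $\ell$ has an interior saddle point.*

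*(b) If $n\le4$, or if $n=5$ and a leaf is adjacent to the root, then for all positive data $\ell$ has exactly one stationary point in $\Theta$, and hence exactly one local maximum. For every other $T$, there are positive integer data with a local maximum that is not global.*

*(c) If both subtrees of the root have at least three leaves, there are positive integer data with two local maxima in the interior of $\Theta$.*

In $\Theta$, stationarity means that the Lagrangian $\ell+\sum\nu_vc_v$ is critical, for multipliers $\nu_v\ge0$ with $\nu_vc_v=0$. We call a direction $\xi$ *admissible* if it keeps $c_v$ constant whenever $\nu_v>0$. Put
$$Q(\xi)=-\xi^{t}\,\nabla^2\ell\,\xi .$$
If $Q>0$ on all nonzero admissible directions, the point is a strict local maximum, by the usual second order condition.

Because the Lagrangian is critical, $-Q$ is its Hessian in any smooth coordinates. For admissible directions this remains true if a constraint is multiplied by a smooth positive function and its multiplier is rescaled. Primes on functions will denote derivatives in the direction $\xi$.

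**DEFINITION 1.** *A tree is* tame *if, for all nonnegative data and at every stationary point in $\Theta$, we have $Q\ge0$ on admissible directions.*

### 3.2 Simplifying Reductions

Every $x_v$ is a linear function of the $P_\sigma$. Therefore, wherever all $P_\sigma>0$, the vectors $\nabla\log P_\sigma$ span $\mathbb R^{n-1}$. We use this fact in two ways. First, a small change of positive data can produce any prescribed small change of $\nabla\ell$. Second, it makes inequalities strict.

**CLAIM 1.** *Fix a point where all $P_\sigma>0$, a value of $\nabla\ell$, and a direction $\xi\ne0$. If $Q(\xi)\ge0$ for all nonnegative data with this gradient, then $Q(\xi)>0$ for all positive data with this gradient.*

PROOF. Write the positive data as $\varepsilon P+\tilde u$, with $\varepsilon>0$ and $\tilde u\ge0$. Since $\sum P_\sigma=1$, the weights $P$ contribute zero to the gradient and $\sum (P'_\sigma)^2/P_\sigma>0$ to $Q$. □

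The next statement is a form of the criterion of [16] that allows boundary points. It is proved in Appendix A.

**PROPOSITION 1.** *Let $\ell$ be smooth near a convex set $K$, and let all sets $\{\ell\ge c\}\cap K$ be compact. If every stationary point in $K$ is a strict local maximum, then there is exactly one stationary point.*

Consequently, a tame tree has exactly one stationary point for all positive data.

**CLAIM 2.** *Suppose that the five taxa comb and the tailed fork satisfy Definition 1 at all stationary points with $\nu_{\mathrm{root}}=0$. Then these two trees, and all trees with at most four leaves, are tame.*

PROOF. Every smaller tree is obtained from one of the two by repeatedly deleting a leaf adjacent to the root. Take a stationary point of the smaller tree with $\nu_{\mathrm{root}}=0$. Restore the leaf, give the new root the parameter $w=0$, and divide each weight equally between the two states of that leaf.

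The new log likelihood is $\frac12\sum u_\sigma\log(E^2-w^2O^2)$ up to a constant. It is even in $w$, so the point is still stationary, with zero root multiplier. Restricting to directions with $w'=0$ gives the inequality for the smaller tree.

If $\nu_{\mathrm{root}}>0$, admissible directions lie in $x_{\mathrm{root}}=0$. There $\ell$ splits over the two root subtrees, and each of them is at a stationary point. Induction on $n$ completes the proof. □

For a term $u\log f$, we call $\lambda=u/f$, evaluated at the point under study, its *flow*. The term contributes $\lambda f'$ to $\ell'$ and $\lambda\big((f')^2/f-f''\big)$ to $Q$. We will often use the Cauchy–Schwarz inequality in the form
$$\frac{(f')^2}{f}+\frac{(g')^2}{g}\ \ge\ \frac{(f'+g')^2}{f+g}\qquad(f,g>0). \tag{3}$$
To *merge* two terms, remove the same flow $\lambda$ from $\log f$ and $\log g$, and add the term $\log(f+g)$ with flow $\lambda$. This preserves the gradient and, by (3), does not increase $Q$.

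Finally, call a compact set $B\subset\Theta$ a *basin* if $\max_B\ell$ exceeds every value of $\ell$ on the boundary of $B$ relative to $\Theta$. A basin contains a local maximum, and a strict local maximum has arbitrarily small basins. Basins survive small changes of the data, and scaling the data has no effect. Hence a strict non-global local maximum, or two disjoint interior basins, for nonnegative real data yields a corresponding example with positive integer data.

## 4. THE TAILED FORK

Let $p$ and $q$ belong to the cherries (12) and (34). Let $z$ be the parameter of their common parent and $w$ that of the root. Normalize $\sigma_5=1$. By (1), the pattern probabilities are, up to a constant,
$$f_{ij}=pq+ijz+w(iq+jp)\qquad(i,j=\pm1)$$
when both cherries agree. Otherwise they are $(1-q)(p\pm w)$, $(1-p)(q\pm w)$ or $(1-p)(1-q)$.

**THEOREM 2.** *The tailed fork satisfies Definition 1 at every stationary point with $\nu_{\mathrm{root}}=0$.*

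PROOF. The rows and columns of the matrix $(f_{ij})$ have sums $2q(p+iw)$ and $2p(q+jw)$. Any diagonal entry shares a row or a column with any off-diagonal entry. So we may merge until the entries with positive flow are all diagonal or all off-diagonal. It suffices to prove $Q\ge0$ for the resulting function. Apart from the remaining $f_{ij}$, it is a nonnegative combination of the logarithms of
$$p,\quad q,\quad 1-p,\quad 1-q,\quad p\pm w,\quad q\pm w. \tag{4}$$
Let $\nu_1,\nu_2,\nu_0$ be the multipliers of $2p-1-z$, $2q-1-z$ and $z-w$. If $\lambda_{ij}$ are the remaining flows, stationarity in $z$ reads
$$\sum ij\,\lambda_{ij}=\nu_1+\nu_2-\nu_0 .$$

*No entry remains.* The function is then concave.

*Diagonal entries remain.* Then $\nu_1+\nu_2>0$, and by symmetry we may assume $\nu_2>0$. Admissible directions lie in the hyperplane $z=2q-1$, on which
$$f_{ii}=\det\begin{pmatrix}p+iw+2&1+iw\\ 1+iw&q+iw\end{pmatrix}.$$
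The matrix is positive definite and affine in the parameters, so $\log f_{ii}$ is concave.

*Off-diagonal entries remain.* Then $\nu_0>0$, and we may restrict to $z=w$. Use the coordinates
$$\log(1-p),\qquad\log(1-q),\qquad\log(1+w). \tag{5}$$
The logarithms of the functions (4) are concave in these coordinates. For instance, $p+w=(1+w)-(1-p)$ is a difference of two exponentials, and $p-w=2-(1+w)-(1-p)$ is itself concave. The constraints $2p-1-w$ and $2q-1-w$ are concave as well.

Claim 5 in Appendix B shows that $\log f_{+-}$ has a negative semidefinite Hessian in the coordinates (5), at each point of $\Theta$ with $z=w$. By symmetry, so does $\log f_{-+}$. Thus the Lagrangian has a negative semidefinite Hessian, and $Q\ge0$. □

## 5. THE COMB

### 5.1 A Change of Variables

Let $x\ge y\ge z\ge w\ge0$ be the parameters from the cherry upward, and let $p=(1+x)/2$. Choose the global sign of each pattern so that the clade ((12)3) has $O>0$. Its pair $(E,O)/2$ is then

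- $(p+y,\ 1+p)$ if the three leaves agree (type A),
- $(p-y,\ 1-p)$ if $\sigma_1=\sigma_2\ne\sigma_3$ (type B),
- $(1-p,\ 1-p)$ if $\sigma_1\ne\sigma_2$ (type C).

Denote the ratio $X=E/O$ by $\alpha$, $\beta$ and $1$ in the three cases. Put
$$U=1-\alpha,\qquad V=1+\beta,\qquad \pi=\frac V{U+V}=\frac{1+p}2 .$$
Then $U\pi=(1-y)/2$, and $O$ is proportional to $\pi$ for type A and to $1-\pi$ for the other types.

The probability of a pattern is proportional to $E(1+w\sigma_4\sigma_5)+O(z\sigma_4+w\sigma_5)$. Define
$$r=\frac{z+w}{1+w},\qquad s=\frac{z-w}{1-w}.$$
We say that a pattern *uses* $t=r$ if $\sigma_4=\sigma_5$, and uses $t=s$ otherwise. Write $\bar t$ for the other member of $\{r,s\}$, and put
$$R_t=1-t,\qquad \rho_t=\frac{R_t}{R_r+R_s},\qquad H=\frac{1-z}2 .$$
Then $\rho_r=(1-w)/2$, $\rho_s=(1+w)/2$, and $H=R_t\rho_{\bar t}$ for both values of $t$. A pattern using $t$ has probability proportional to
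$$O\,\rho_{\bar t}\,(X\pm t).$$
In the coordinates $(\alpha,\beta,r,s)$, every probability is thus a product of integer powers of affine functions. On $\Theta$ we have
$$0\le s\le r<1,\qquad \beta\ge1,\qquad \pi\ge\tfrac34,\qquad U\pi\le H\le\tfrac12 . \tag{6}$$

Consider a stationary point with $\nu_{\mathrm{root}}=0$, and scale the total weight to 1. Write the other three constraints as
$$\beta-1\ge0,\qquad s\ge0,\qquad \log H-\log(U\pi)\ge0,$$
with multipliers $\mu_1,\mu_2,\nu$. Let $n_A$ be the total weight of type A, and $n_t$ the total weight of the patterns using $t$. Up to a constant, the Lagrangian is
$$\begin{aligned}&(n_A-\nu)\log V+(1-n_A-\nu)\log U-(1-\nu)\log(U+V)\\&+\sum_t(n_{\bar t}+\nu)\log R_t-(1+\nu)\log(R_r+R_s)\\&+\sum_\sigma u_\sigma\log(X\pm t)+\mu_1(\beta-1)+\mu_2s .\end{aligned}$$

Let $A_t^\pm,B_t^\pm,C_t^\pm$ be the total flows of the terms $\log(\alpha\pm t)$, $\log(\beta\pm t)$, $\log(1\pm t)$ in the last line. Put $A_t=A_t^++A_t^-$ and $A=A_r+A_s$, and define $B_t$ and $B$ likewise. Also put
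$$I_t=A_t^-+B_t^-+C_t^--A_t^+-B_t^+-C_t^+,\qquad D_t=A_t^++C_t^+-B_t^- .$$
Differentiating in $\alpha$, $\beta$ and $t$ gives
$$(1-\nu)\pi=n_A+UA=\sum_{t,\pm}(1\pm t)A_t^\pm, \tag{7}$$
$$VB=UA+\nu\qquad\text{if }\mu_1=0, \tag{8}$$
$$n_{\bar t}+\nu=(1+\nu)\rho_t-R_tI_t\qquad\text{if }t=r\text{ or }\mu_2=0. \tag{9}$$
By (7), $\nu\le1$.

For an admissible direction, put $a=V'/V$, $b=U'/U$ and $d_t=R_t'/R_t$. Note that $a=0$ if $\mu_1>0$, and $d_s=0$ if $\mu_2>0$. Hence, in every case, substituting (7)–(9) into the Hessian gives
$$Q=(1-\nu)\pi(1-\pi)(a-b)^2+(1+\nu)\rho_r\rho_s(d_r-d_s)^2+Q_r+Q_s, \tag{10}$$
where
$$Q_t=A_t\frac{(\alpha')^2}{1-\alpha}-B_t\frac{(\beta')^2}{1+\beta}-I_t\frac{(t')^2}{1-t}+\sum_{\sigma\text{ using }t}u_\sigma\Big(\frac{X'\pm t'}{X\pm t}\Big)^2 .$$

### 5.2 Bounding the Hessian

**CLAIM 3.** *Assume only that $|t|<\alpha<1$, that $|t|<\beta$, and that the flows are nonnegative. Put $k_t=2(t')^2/(1-t^2)$. Then:*

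*(i) $Q_t\ge D_tk_t$;*

*(ii) $Q_t\ge0$ if $I_t\le0$;*

*(iii) $Q_t\ge0$ if $\beta=1$ and $\beta'=0$.*

PROOF. The expression $Q_t$ is linear in the six flows. The coefficient of $C_t^\pm$ is
$$\frac{(t')^2}{1\pm t}\pm\frac{(t')^2}{1-t},$$
which equals $k_t$ for $C_t^+$ and $0$ for $C_t^-$. Applying (3) to $(1-\alpha)+(\alpha\pm t)=1\pm t$ shows that the coefficient of $A_t^\pm$ is at least that of $C_t^\pm$.

The coefficient of $B_t^\pm$ is
$$\frac{(\beta'\pm t')^2}{\beta\pm t}\pm\frac{(t')^2}{1-t}-\frac{(\beta')^2}{1+\beta}.$$
Applying (3) to $(\beta\pm t)+(1\mp t)=1+\beta$ shows that it is at least $0$ for $B_t^+$ and at least $-k_t$ for $B_t^-$. This proves (i).

By (3) again, the two $B$ coefficients sum to at least $2(\beta')^2/\beta-2(\beta')^2/(1+\beta)\ge0$. If $I_t\le0$, then $B_t^-\le A_t^++B_t^++C_t^+$. So each unit of $B_t^-$ can be paired with a unit of flow that compensates it, which proves (ii). In case (iii) the coefficient of $B_t^-$ is zero. □

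**THEOREM 3.** *The five taxa comb satisfies Definition 1 at every stationary point with $\nu_{\mathrm{root}}=0$.*

PROOF. If $\mu_1>0$, use (10) and Claim 3(iii). Assume from now on that $\mu_1=0$.

Writing each weight as its flow times $X\pm t$ gives
$$n_t-R_tI_t=2D_t-UA_t+VB_t .$$
Whenever (9) holds for $t$, the left side equals $(1+\nu)\rho_{\bar t}$. Together with (8), this gives
$$2D_t=(1+\nu)\rho_{\bar t}+UA_t-VB_t=\rho_{\bar t}-\nu\rho_t-UA_{\bar t}+VB_{\bar t}. \tag{11}$$

*Case $\mu_2>0$.* Here $s=s'=0$, so $Q_s\ge0$ by Claim 3(i). By (7) we have $A_s\le(1-\nu)\pi$. Hence $UA_s\le(1-\nu)H=(1-\nu)\rho_r$. Now (11) gives $2D_r\ge\rho_s-\rho_r\ge0$. Therefore $Q_r\ge0$, and $Q\ge0$.

*Case $\mu_2=0$.* Summing (9) and (11) over both values of $t$ yields
$$R_rI_r+R_sI_s=-\nu,\qquad D_r+D_s=\tfrac12 .$$
If both $I_t\le0$, Claim 3(ii) finishes the proof. Otherwise choose $t$ with $I_t>0$, and write $\tau=\bar t$. Then $I_\tau\le-\nu/R_\tau$, so $Q_\tau\ge0$. If $D_t\ge0$ we are again done.

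It remains to treat $e=-D_t>0$, where $D_\tau=\frac12+e$. We show that $e$ is small. By the definitions of $I_\tau$ and $D_\tau$,
$$A_\tau^-\le D_\tau+B_\tau^++I_\tau\le\tfrac12+e+B_\tau-\nu/R_\tau .$$
By (7), $(1+\tau)A_\tau\le(1-\nu)\pi+2\tau A_\tau^-$. Combining the two inequalities, and using $0\le\tau<1$ and $\pi\le1$,
$$A_\tau\le\frac{\pi+\tau}{1+\tau}+e+B_\tau-\nu\,\frac{\pi+2\tau/R_\tau}{1+\tau}\ \le\ \frac{1+\pi}2+e+B_\tau-\frac{\nu\pi}{R_\tau}.$$

Multiply this by $U$. If $\nu>0$, then $U\pi=H$, so in all cases $\nu U\pi/R_\tau=\nu\rho_t$. By (6),
$$U\le\tfrac23<V,\qquad \tfrac12U(1+\pi)\le\tfrac76H\le\tfrac76\rho_\tau .$$
Substituting into (11), we get
$$2e=\nu\rho_t+UA_\tau-VB_\tau-\rho_\tau\le\tfrac16\rho_\tau+\tfrac23e .$$
Thus $e\le\rho_\tau/8$.

Finally, $k_t=2R_td_t^2/(1+t)$, and we have the three bounds
$$\rho_r\rho_s=\frac H{R_r+R_s}\ge\frac H2,\qquad D_\tau k_\tau\ge\frac H2d_\tau^2,\qquad ek_t\le\frac H4d_t^2 .$$
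By (10) and Claim 3(i),
$$Q\ge\frac H2\Big[(d_t-d_\tau)^2+d_\tau^2-\frac12d_t^2\Big]=\frac H4(d_t-2d_\tau)^2\ge0 .\qquad\square$$

Theorems 2 and 3, Claims 1 and 2, and Proposition 1 now give the following.

**COROLLARY 4.** *The five taxa comb, the tailed fork, and all trees with at most four leaves are tame. For positive data, each has exactly one stationary point in $\Theta$, and it is the global maximum.*

## 6. THE (3,2)-TREE

Keep $p,y,\alpha,\beta,U,V,\pi$ for the clade ((12)3). Let $q$ belong to the cherry (45), let $z$ be the root parameter, and put $t=z/q$. The pattern probabilities are proportional to $Oq(X\pm t)$ if $\sigma_4=\sigma_5$, and to $O(1-q)X$ otherwise.

**THEOREM 5.** *For positive data, the (3,2)-tree has at most one critical point in $\Theta$. Such a point has $Q$ positive definite and is the only global maximum.*

PROOF. We work on the convex open set
$$\Omega=\{(\alpha,\beta,t,q):\ |t|<\alpha<1,\ \ |t|<\beta,\ \ 0<q<1\},$$
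which contains $\Theta$. All $P_\sigma$ are positive on $\Omega$, and they sum to 1.

Take a critical point in $\Omega$ for nonnegative data of total weight 1. The equations for $\alpha$ and $\beta$ are (7) and (8) with $\nu=0$, where the patterns with $\sigma_4\ne\sigma_5$ use the constant $0$ in place of $t$. The equation for $t$ is $I_t=0$. The variable $q$ enters through a separate concave summand. As in (10),
$$Q\ge\pi(1-\pi)(a-b)^2+Q_t+Q_0 .$$
Here $Q_t\ge0$ by Claim 3(ii), and $Q_0\ge0$ by Claim 3(i). For positive data, Claim 1 makes $Q$ positive definite.

For positive data, a lower bound on $\ell$ bounds all $P_\sigma$ away from zero. It therefore bounds $q$, $1-q$, $\alpha-|t|$, $\beta-|t|$ and $U/(U+V)$ away from zero. So the sets $\{\ell\ge c\}\cap\Omega$ are compact. By Proposition 1, $\Omega$ contains exactly one critical point, and it maximizes $\ell$ on $\Omega$. □

This proves the first half of Theorem 1(a). When the maximizer in $\Omega$ falls outside $\Theta$, the boundary of $\Theta$ can carry competing maxima.

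**THEOREM 6.** *For some positive integer data, the (3,2)-tree has a local maximum in $\Theta$ that is not global.*

PROOF. Give weight $1-\varepsilon$ to the constant pattern, weight $23+\varepsilon$ to the pattern in which only taxon 3 differs, and weight 20 to a pattern with $\sigma_1\ne\sigma_2$ and $\sigma_4\ne\sigma_5$. Up to a constant,
$$\begin{aligned}\ell={}&(1-\varepsilon)\log\big(q(p+y)+z(1+p)\big)\\&+(23+\varepsilon)\log\big(q(p-y)+z(1-p)\big)+20\log\big((1-p)(1-q)\big).\end{aligned}$$
Consider the point $p=q=6/11$, $y=z=0$. There $\ell_p=\ell_q=0$ for every $\varepsilon$.

For $\varepsilon=0$ we have $\ell_y=-121/3$ and $\ell_y+\ell_z=0$. The restriction of $\ell$ to the plane $p=q$, $y=z$ is therefore critical at this point. Its Hessian in $(p,z)$ is
$$-121\begin{pmatrix}44/15&11/9\\ 11/9&23/54\end{pmatrix},$$
which has negative determinant. One of the two opposite directions of ascent points into $\Theta$. So some point of $\Theta$ has a larger likelihood, and this remains true for small $\varepsilon>0$.

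For such $\varepsilon$ we have $\ell_y<0$ and $\ell_y+\ell_z<0$. Thus the constraints $y\ge z$ and $z\ge0$ both have positive multipliers. Admissible directions move only $p$ and $q$, and $\ell$ is strictly concave in these when $y=z=0$. The point is a strict local maximum that is not global. Section 3.2 supplies positive integer data. □

## 7. SIX OR MORE TAXA

### 7.1 Saddles and Non-Global Maxima

One alignment with eight sites handles all six rooted topologies on six taxa.

**CLAIM 4.** *Every rooted binary tree with $n\ge6$ leaves has positive data and a point $\mathbf x\in\Theta$ such that:*

1. *$x_{\mathrm{root}}=0$, and $c_v>0$ for all other $v$;*
2. *$\nabla\ell(\mathbf x)=0$;*
3. *$Q$ is positive definite on $\{\xi_{\mathrm{root}}=0\}$, and is negative in some direction.*

PROOF. Let $n=6$. After relabeling, the tree belongs to one of two families.

- *Family I* contains the clade ((12)3), joined to 4, 5 and 6 in any way. It covers four topologies. Set $x_{12}=x$ and $x_{123}=y$, and set all other parameters to $t$.
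- *Family II* contains the clade ((12)(34)), joined to 5 and 6 in any way. It covers the other two. Set $x_{12}=x$, $x_{34}=y$ and $x_{1234}=0$, and set all other parameters to $t$.

The table lists the data, together with the values of $64P_\sigma$ computed from (1).

| Patterns | Weight | Family I | Family II |
|---|---|---|---|
| `+++++-`, `++++-+` | 1 each | $(1-t)(1+x+2y+t(3+x))$ | $(1+x)(1+y)(1-t)$ |
| `++----` | 2 | $(1+x-2y)(1+3t)-t(3+t)(1-x)$ | $(1+x)(1+y)(1+t)+4t(x-y)$ |
| `+-+-++` | 2 | $(1-x)(1-t^2)$ | $(1-x)(1-y)(1+t)$ |
| `+-+-+-`, `+-+--+` | 1 each | $(1-x)(1-t)^2$ | $(1-x)(1-y)(1-t)$ |

At the origin, $\partial\ell/\partial x_v$ is the sum of $G_{ij}=\sum u_\sigma\sigma_i\sigma_j$ over the pairs whose last common ancestor is $v$. The nonzero values are
$$G_{13}=G_{24}=G_{35}=G_{36}=4,\qquad G_{14}=G_{23}=G_{25}=G_{26}=-4 .$$
Hence the full gradient vanishes at the origin, for every tree in either family. The quadratic terms of $\ell$ in the two families are
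$$-4x^2-8y^2-16t^2+8tx-24ty\qquad\text{and}\qquad-4x^2-4y^2-4t^2+8t(x-y).$$
Both equal 4 at $(x,y,t)=(1,-1,1)$. So $Q$ is negative in some direction.

Add a small equal weight to all patterns. This keeps the gradient zero and keeps the negative direction. Then move to a nearby point satisfying condition 1, and adjust the data slightly to restore condition 2. On $x_{\mathrm{root}}=0$ the likelihood splits over two subtrees with at most five leaves. Each subtree that is not a single leaf is at an interior critical point, with positive data. Corollary 4, Claim 1 and Theorem 5 now give condition 3.

For $n>6$, obtain $T$ from a smaller tree $T'$ by replacing a leaf with a cherry. Let $(\mathbf x,u)$ be given for $T'$ by induction, and consider the point $(\mathbf x,p)$ with $p$ close to 1. In (2), give weights $\tilde u_\sigma$ to the agreeing patterns, and weight $(1-p)\omega$ to each of the $m$ disagreeing patterns.

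The equation $\ell_p=0$ reads
$$m\omega=\sum_\sigma\frac{\tilde u_\sigma M_\sigma}{P'_\sigma-(1-p)M_\sigma}.$$
After this substitution, the remaining likelihood equations are linear in $\tilde u$. As $p\to1$, their coefficients tend to the spanning vectors $\nabla\log P'_\sigma$. They therefore have solutions $\tilde u\to u$, and $\omega$ tends to a positive limit.

In this limit $\ell_{pp}\to-\infty$, the mixed second derivatives stay bounded, and the remaining block of the Hessian tends to the Hessian for $T'$. By taking a Schur complement, we see that conditions 1–3 hold for $p$ close enough to 1. □

**THEOREM 7.** *Every rooted binary tree with $n\ge6$ leaves has positive integer data with an interior saddle point. It also has positive integer data with a local maximum that is not global.*

PROOF. Start from Claim 4. Move $\mathbf x$ to a nearby rational interior point, and adjust the data to keep it critical. The form $Q$ still takes both signs. The likelihood equations at this point are linear in $u$ with rational coefficients, so the data can be chosen rational and then scaled to integers. This proves the first statement.

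Return to the point of Claim 4. Only one constraint is active there, so one of the two opposite directions with $Q<0$ points into $\Theta$. Hence some point of $\Theta$ has a larger likelihood. Change the data slightly so that $\partial\ell/\partial x_{\mathrm{root}}<0$ while the other partial derivatives remain zero. By condition 3, $\mathbf x$ becomes a strict local maximum, and it is still not global. Section 3.2 supplies integer data. □

Parts (a) and (b) of Theorem 1 are now proved.

### 7.2 Two Maxima with Short Edges

The points used in Section 7.1 have long edges. The next example shows that low divergence does not restore uniqueness.

**THEOREM 8.** *On the tree (((12)3)((45)6)), take $K$ constant sites together with the following sites, each named by one side of its split.*

| Split | {1} | {4} | {1,2} | {4,5} | {3,6} | {1,2,3} |
|---|---|---|---|---|---|---|
| Sites | 162 | 162 | 1 | 1 | 255 | 100 |

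*For all sufficiently large $K$ there are two interior local maxima. At these maxima, $K\cdot(h_{12},h_{123},h_{45},h_{456},h_{\mathrm{root}})$ tends to $(132,143,132,143,193)$ and to $(114,152,114,152,202)$, respectively.*

PROOF. Measure lengths in units of $1/K$. For $i=1,2$, let $h_i$ be the height of the $i$th three leaf clade, and let $s_ih_i$ be the length of the edge above its cherry. Let $k$ be the sum of the lengths of the two root edges. The total length of the tree is
$$\Lambda=h_1(3-s_1)+h_2(3-s_2)+k .$$
The constant split has probability $1-\Lambda/K+O(K^{-2})$. The split of a single edge has probability asymptotic to the length of that edge. The split $\{3,6\}$ has two explanations with two changes, so its probability is asymptotic to $h_1h_2(1+s_1s_2)/K^2$.

Up to an additive constant, $\ell$ therefore converges, uniformly on compact interior sets, to
$$\begin{aligned}&100\log k-k+255\log(1+s_1s_2)\\&+\sum_{i=1}^2\big[418\log h_i-h_i(3-s_i)+162\log(1-s_i)+\log s_i\big].\end{aligned}$$
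This is strictly concave in $(k,h_1,h_2)$, with its maximum at $k=100$ and $h_i=418/(3-s_i)$. Let $\varphi(s_1,s_2)$ be the value of that maximum. Differentiation gives
$$\begin{aligned}\chi(s):=\varphi_{s_1}(s,s)&=\frac{255s}{1+s^2}-\frac{162}{1-s}+\frac1s+\frac{418}{3-s}\\&=\frac{3(1-4s)(1-7s)(1-13s)}{s(1-s)(3-s)(1+s^2)} .\end{aligned}$$
At $s=1/13$ and at $s=1/4$ we have $\chi=0$ and $d\chi/ds<0$. On the diagonal, the Hessian of $\varphi$ has eigenvalues $d\chi/ds$ and $d\chi/ds-510/(1+s^2)^2$. So both points are strict local maxima of the limit function.

They have the stated heights, and are interior. By uniform convergence, any sufficiently small ball around either point is a basin of $\ell$ once $K$ is large. □

PROOF OF THEOREM 1(c). Every tree in question arises from the tree of Theorem 8 by repeatedly replacing a leaf with a cherry. It suffices to show that this operation preserves the existence of two disjoint interior basins.

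Let $B$ be an interior basin for $T'$. Put the same weights on the agreeing patterns in (2). The resulting function is strictly increasing in $p$, and equals the log likelihood of $T'$ at $p=1$. So for small $\eta>0$, some point of $B\times(1-\eta,1)$ has a value exceeding the maximum over
$$(\partial B\times[1-\eta,1])\ \cup\ (B\times\{1-\eta\}).$$
This remains true when the disagreeing patterns receive a sufficiently small positive weight. Then $\ell\to-\infty$ as $p\to1$, so $B\times[1-\eta,1-\eta_1]$ is an interior basin for small $\eta_1>0$.

Apply this to both basins, with the same small weight. At the end, pass to positive integer data as in Section 3.2. □

## 8. CONCLUDING REMARKS

For two state characters and positive data, Theorem 1 identifies all topologies on which a local maximum under MC is guaranteed to be global. On the five taxa comb, the tailed fork and all smaller trees, any search that reaches a stationary point has found the ML point. On the (3,2)-tree, this is guaranteed when the search ends in the interior. From six taxa on, no topology has such a guarantee for arbitrary data.

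Some questions remain. We have not derived formulas for the five taxa ML points. We do not know whether every tree on six or more taxa admits two *interior* local maxima, since Theorem 1(c) does not cover trees with a leaf or a cherry at the root. Our examples are also designed rather than sampled from the model, so they say nothing about how often several maxima occur in real alignments.

## APPENDIX

## A. PROOF OF PROPOSITION 1

This is the standard mountain pass argument. A global maximum exists and is stationary. Suppose that $a\ne b$ are both stationary. Let $c$ be the supremum of the levels $c_0$ for which $a$ and $b$ lie in one connected component of $K\cap\{\ell\ge c_0\}$. It is finite, by convexity and because $c\le\ell(a)$. Intersecting these nested compact components gives a compact connected set $\Gamma\subset\{\ell\ge c\}$ containing $a$ and $b$.

A stationary point at level $c$ would be isolated in $K\cap\{\ell\ge c\}$, so it cannot lie in $\Gamma$. Thus $\ell(a),\ell(b)>c$, and the compact set $Z=\Gamma\cap\{\ell=c\}$ contains no stationary point.

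By a partition of unity and convexity, there is a continuous map $g:\Gamma\to K$ that fixes $a$ and $b$ and satisfies $\nabla\ell(x)\cdot(g(x)-x)>0$ on $Z$. For small $\varepsilon>0$, the map $x\mapsto x+\varepsilon(g(x)-x)$ sends $\Gamma$ to a compact connected subset of $K\cap\{\ell>c\}$ containing $a$ and $b$. This contradicts the choice of $c$. □

## B. TAILED FORK DETAILS

**CLAIM 5.** *Let $f=pq-w+w(q-p)$. In the coordinates (5), $\log f$ has a negative semidefinite Hessian at every point with $p,q<1$ and $0\le w\le\min(2p-1,\,2q-1)$.*

PROOF. Along a straight line in the coordinates (5),
$$p''=-\frac{(p')^2}{1-p},\qquad q''=-\frac{(q')^2}{1-q},\qquad w''=\frac{(w')^2}{1+w}.$$
Also $f'=(q-w)p'+(p+w)q'-(1+p-q)w'$. Put $e=p'+w'-q'$. Differentiating once more gives
$$\frac{(f')^2}f-f''=\frac{(f')^2}f+e^2+\gamma_1(p')^2+\gamma_2(q')^2-\gamma(w')^2, \tag{12}$$
where
$$\gamma_1=\frac{p+q-1-w}{1-p},\qquad\gamma_2=\frac{p+q-1+w}{1-q},\qquad\gamma=\frac{q+w-p}{1+w}.$$
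We must show that (12) is nonnegative. The hypotheses give $\gamma_1,\gamma_2\ge0$ and $\gamma\le\frac12$. We may assume $\gamma>0$. Since $p\ge\frac12$, we then have $\gamma_2\ge(q+w-p)/(1-q)>0$.

Let $M=1+p-w$. The identity $Mw'=-f'+(q-w)e+(p+q)q'$ and the Cauchy–Schwarz inequality give
$$M^2(w')^2\le\Big[f+(q-w)^2+\frac{(p+q)^2}{\gamma_2}\Big]\Big[\frac{(f')^2}f+e^2+\gamma_2(q')^2\Big].$$
It suffices to show that $\gamma$ times the first bracket is at most $M^2$.

Since $f=p(q-w)-w(1-q)\le p(q-w)$, we have
$$\gamma\big(f+(q-w)^2\big)\le\tfrac12(q-w)(p+q-w)\le\tfrac12M^2 .$$
Since $1-q\le(1-w)/2$, we also have
$$\frac{\gamma(p+q)^2}{\gamma_2}\le\frac{(p+q)^2(1-q)}{1+w}\le\frac12\cdot(1+p)(1-w)\cdot\frac{1+p}{1+w}\le\frac12M^2 .$$
The last step uses $(1+p)(1-w)=M-pw\le M$ and $M(1+w)=1+p+w(p-w)\ge1+p$. Adding the two bounds proves the claim. □
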